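# Short Proofs of Refutable Inference and Tree Unification for Formal Graph Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal Graph System (FGS) is a logic programming system whose terms are graphs. Miyahara et al. showed that weakly reducing FGS programs with at most $n$ rules are refutably inferable from complete data, and likewise size-bounded programs. We give a simpler algorithm and a simpler proof. The algorithm is identification by enumeration with a stopping test, and its refutations are guaranteed by choosing one maximal set of rules. We also give a short complete proof of their second theorem, that a unifier of a regular term tree and a tree can be found in polynomial time.

## 1 Introduction

A system which searches for an explanation of data should notice when its hypothesis space contains none. Mukouchi and Arikawa [9] formalized this requirement as refutably inductive inference, and showed that it can be met for length-bounded elementary formal systems with at most $n$ axioms. Miyahara et al. [8] carried the result over to FGS [12]. The resulting theorem, Theorem 1 below, is the foundation of their knowledge discovery system KD-FGS.

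The proof in [8], which is based on [9], proceeds by the number of rules. For each $m=1,\dots,n$, the algorithm freezes a sample, computes a size threshold from the previously frozen sample, and exhausts the programs with exactly $m$ rules below that threshold. One must then show, stage by stage, that the frozen samples also exclude the programs above the thresholds. Shinohara [11] earlier exploited a bound on the number of axioms for inference from positive data, and Sato [10] studied refutable inference through finite elasticity and M-finite thickness.

In this paper we remove the stages, the frozen samples and the induction on the number of rules. Our algorithm outputs the first consistent program that is no larger than the data, and refutes if there is none. If it never refutes, then any maximal set of rules shared by infinitely many of its outputs is a correct program.

Identification by enumeration is due to Gold [3]. The connection between refutation and the exclusion of a whole space by finite data appears in [9], and topological aspects of refutation are studied in [5]. Our choice of a maximal set is the usual compactness argument for sets of bounded cardinality. The contribution is that this argument can replace the staged construction.

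The second theorem of [8] concerns unification of a regular term tree with a tree. Their algorithm uses three forms of labeling rules and two kinds of marks. We use a single relation, and treat vertex and edge labels as well. The recursion for this relation is not new. It comes from subtree isomorphism [6] and subtree homeomorphism [2], and it is that of Michaliszyn et al. [7, Theorem 4.15] with a degree test added. What we supply is the proof that it decides unifiability.

Section 2 recalls FGS. Section 3 proves the inference theorem, and Section 4 proves the unification theorem. The only algorithmic result used without proof is the augmenting path method for bipartite matching, in Section 4.

## 2 FGS and Its Least Herbrand Models

We follow the definitions of [8]. A *term graph* $g=(V,E,H)$ is a finite graph, with vertex and edge labels from fixed finite alphabets, together with a finite multiset $H$ of *variables*. A variable is a list of distinct vertices and carries a *variable label*. Variables with the same label have the same length. The *size* of $g$ is $|g|=|V|+|E|+|H|$, and $g$ is *ground* if $H=\emptyset$. Isomorphic term graphs are identified.

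A *binding* $x:=[g_x,\sigma_x]$ consists of a term graph $g_x$ and a list $\sigma_x$ of distinct vertices of $g_x$. It replaces each variable labeled $x$ by a fresh copy of $g_x$, identifying $\sigma_x$ with the vertices of the variable in order. These vertices keep their old labels. Parallel edges are kept, as the Size Non-decreasing Property of [8] requires. A *substitution* $\theta$ applies finitely many bindings for distinct labels simultaneously. As in [8], erasing bindings are not allowed, that is, $|g_x|>|\sigma_x|$.

Let $\Pi$ be a finite set of predicate symbols. An *atom* is $A=p(g_1,\dots,g_a)$, where $p\in\Pi$ has arity $a\ge1$. Its size is $\|A\|=\sum_i|g_i|$, and $o(x,A)$ is the number of its variables labeled $x$. A *rule* $A\leftarrow B_1,\dots,B_m$ is

- *weakly reducing* if $\|A\theta\|\ge\|B_i\theta\|$ for all $i$ and all $\theta$;
- *size-bounded* if $\|A\theta\|\ge\sum_i\|B_i\theta\|$ for all $\theta$.

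A size-bounded rule is weakly reducing. An *FGS program* $\Gamma$ is a finite set of rules. Its *least Herbrand model* $M_\Gamma$ consists of the ground atoms which have a finite derivation from ground instances of rules of $\Gamma$.

We regard bodies as sets, and identify rules which differ by a renaming of variable labels. Deleting repeated body atoms and renaming labels preserve the model and both of the above properties.

## 3 Refutably Inductive Inference by Enumeration

Throughout this section, $R$ is either the set of all weakly reducing rules or the set of all size-bounded rules. Let $R_s$ be the set of rules in $R$ whose head has size at most $s$. We begin with two routine facts. They correspond to Lemmas 1 and 2 of [8], which go back to [1, 13], and we include their proofs.

**Lemma 1.** *The set $R_s$ is finite and can be computed from $s$.*

*Proof.* Given $\theta$, put $d_x=|g_x|-|\sigma_x|-1\ge0$ if $\theta$ binds $x$, and $d_x=0$ otherwise. Then
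$$\|A\theta\|=\|A\|+\sum_x o(x,A)\,d_x. \tag{1}$$
The $d_x$ can take arbitrary nonnegative integer values: let $g_x$ consist of $\sigma_x$ and $d_x+1$ further isolated vertices. Hence a rule is weakly reducing if and only if $\|A\|\ge\|B_i\|$ and $o(x,A)\ge o(x,B_i)$ for all $i$ and $x$. It is size-bounded if and only if these inequalities hold with the right sides summed over $i$. So membership in $R$ is decidable.

Moreover, a rule in $R_s$ uses only atoms of size at most $s$, and only the at most $s$ variable labels of its head. There are finitely many such rules, and we can list and test them. ∎

**Lemma 2.** *Let $\Gamma\subseteq R$ be a program and $A$ a ground atom with $\|A\|\le s$. Then $A\in M_\Gamma$ if and only if $A\in M_{\Gamma\cap R_s}$, and this can be decided from $\Gamma$ and $A$.*

*Proof.* Since the rules are weakly reducing, every atom in a derivation of $A$ has size at most $s$. By (1), the derivation uses only rules in $R_s$. Every variable label of such a rule occurs in its head, so the graph substituted for it has size at most $s$. Thus only finitely many ground instances can be used. We can list them and decide derivability by forward chaining. ∎

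We now recall the inference model. Let $\emptyset\ne\Pi_0\subseteq\Pi$, and let $I$ be any set of ground atoms. A *complete presentation* of $I$ with respect to $\Pi_0$ is a sequence $\delta=(A_1,t_1),(A_2,t_2),\dots$ in which the $A_i$ range over all ground atoms with predicate symbol in $\Pi_0$, and $t_i$ is $+$ if $A_i\in I$ and $-$ otherwise. We write $\delta[k]$ for its first $k$ terms.

A program $\Gamma$ is *consistent* with $\delta[k]$ if $A_i\in M_\Gamma\Leftrightarrow t_i=+$ for all $i\le k$. It is *correct* if it is consistent with every $\delta[k]$, that is, if $M_\Gamma$ and $I$ contain the same atoms over $\Pi_0$. Programs may use the symbols in $\Pi\setminus\Pi_0$, about which no examples are given.

A hypothesis space $\mathcal{HS}$ is *theoretical-term-freely and refutably inferable from complete data* if, for each $\Pi_0$, some algorithm behaves as follows on every such $I$ and $\delta$.

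1. If $\mathcal{HS}$ contains a correct program, the algorithm outputs programs forever, and from some point on they are one and the same correct program in $\mathcal{HS}$.
2. Otherwise, it outputs "refute" after finitely many examples and stops.

Let $\mathcal{WR}^{[\le n]}$ and $\mathcal{SB}^{[\le n]}$ be the spaces of programs with at most $n$ rules, all weakly reducing or all size-bounded, respectively.

**Theorem 1.** *For every $n\ge1$, each of $\mathcal{WR}^{[\le n]}$ and $\mathcal{SB}^{[\le n]}$ contains infinitely many hypotheses and is theoretical-term-freely and refutably inferable from complete data.*

```
procedure Enumerate;
begin
  for k := 1, 2, ... do begin
    read (A_k, t_k);  s := max{ ||A_1||, ..., ||A_k|| };
    if some program of the list is contained in R_s
       and is consistent with δ[k]
    then output the first such program
    else output "refute" and stop
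  end
end.
```
**Fig. 1.** Enumerate: identification by enumeration with a stopping test.

*Proof.* The space is $\mathcal{HS}=\{\Gamma\subseteq R: |\Gamma|\le n\}$. The one-rule programs $\{p(g,\dots,g)\leftarrow\}$ with $g$ ground belong to it and have infinitely many different models.

List $\mathcal{HS}$ by taking first the programs contained in $R_0$, then the remaining ones contained in $R_1$, and so on. Run the procedure in Fig. 1, which is effective by Lemmas 1 and 2. The programs contained in $R_s$ form an initial segment of the list, so each program output is the first consistent one in the whole list.

(i) *Suppose that $\mathcal{HS}$ contains a correct program.* Let $\Gamma$ be the first one. At every step, $\Gamma\cap R_s$ belongs to $\mathcal{HS}$ and is consistent by Lemma 2, so the procedure never refutes. Each of the finitely many programs before $\Gamma$ is eventually contradicted by an example. From then on the output is $\Gamma$.

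(ii) *Suppose that the procedure never refutes.* We show that $\mathcal{HS}$ contains a correct program. Let the outputs be $\Gamma_1,\Gamma_2,\dots$, and consider the sets of rules which are contained in $\Gamma_k$ for infinitely many $k$. The empty set is one of them, and each has at most $n$ elements. So there is a maximal one, $\Delta$, and $\Delta\in\mathcal{HS}$.

Take any example $(A_j,t_j)$ and put $s=\|A_j\|$. Among the infinitely many $k$ with $\Delta\subseteq\Gamma_k$, a given rule outside $\Delta$ belongs to $\Gamma_k$ for only finitely many, by maximality. Since $R_s$ is finite, some $k\ge j$ satisfies
$$\Gamma_k\cap R_s=\Delta\cap R_s .$$
By Lemma 2 and the consistency of $\Gamma_k$, we have $A_j\in M_\Delta\Leftrightarrow A_j\in M_{\Gamma_k}\Leftrightarrow t_j=+$. Hence $\Delta$ is correct. ∎

## 4 Finding a Unifier of a Regular Term Tree and a Tree

A term graph $t$ is a *term tree* if every variable has two vertices and substituting trees for the variables always gives a tree. It is *regular* if no variable label occurs twice. A *unifier* of $t$ and an unrooted tree $T$ is a substitution $\theta$ such that $t\theta$ is isomorphic to $T$.

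Let $t$ be a regular term tree. Replacing each variable by an edge gives a tree $S$, which we root at an arbitrary vertex $r$. Call a vertex of $S$ *rigid* if it lies in no variable. Choose a root of $T$, and let $T[c]$ be the subtree consisting of $c$ and its descendants.

Working upward from the leaves of $S$, we say that a vertex $u$ of $S$ *fits* a vertex $v$ of $T$ if the following two conditions hold.

- **(a)** $u$ and $v$ have the same label, and $\deg_S u=\deg_T v$ if $u$ is rigid.
- **(b)** The children $w$ of $u$ can be assigned distinct children $c_w$ of $v$ as follows. If $uw$ is an edge of $t$, then $vc_w$ has the same label and $w$ fits $c_w$. If $uw$ is a variable, then $w$ fits some vertex of $T[c_w]$.

**Lemma 3.** *The term tree $t$ and the tree $T$ have a unifier if and only if, for some choice of the root of $T$, the vertex $r$ fits that root.*

*Proof.* Suppose that $t\theta=T$, and root $T$ at $r$. Let $G$ be the graph substituted for a variable $uw$. Since $S$ is a tree, the rest of $T$ consists of two disjoint parts, one meeting $G$ only in $u$ and the other only in $w$. So the path from $u$ to $w$ in $T$ lies in $G$.

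These paths and the edges of $t$ form a subdivision of $S$ in $T$ with root $r$. In particular, the paths from a vertex $u$ to its children in $S$ descend through distinct children of $u$ in $T$. Substitution preserves the labels of $t$ and adds no edge at a rigid vertex. By induction from the leaves, every vertex of $S$ fits itself.

Conversely, suppose that $r$ fits the root of $T$, and map $r$ to it. Whenever $u$ has been mapped to a vertex $v$ that it fits, map each child $w$ of $u$ to the vertex provided by (b), and map $uw$ to the path from $v$ to that vertex. The subtrees $T[c_w]$ are disjoint. So we obtain a subdivision $S'$ of $S$ in $T$, in which only variables are subdivided and the labels of $t$ are respected.

Each component of $T-V(S')$ is joined to $S'$ by exactly one edge. By (a), this edge does not end at the image of a rigid vertex, so it ends on the path of some variable. Attach the component and the edge to one such path.

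Now bind the label of each variable to its path with everything attached to it, listing the two ends in the order of the variable. The labels are distinct by regularity, and each bound tree has an edge. So this is a non-erasing substitution $\theta$, and $t\theta$ is isomorphic to $T$. ∎

**Theorem 2.** *Given a regular term tree $t$ with $m$ vertices and a tree $T$ with $N$ vertices, we can find a unifier, or decide that none exists, in $O(m^2N^2)$ time.*

*Proof.* Fix a root of $T$ and process the vertices $u$ of $S$ upward from the leaves. Let $u$ and $v$ have $a_u$ and $b_v$ children. Condition (b) asks for a matching that covers the children of $u$ in a bipartite graph with sides of sizes $a_u$ and $b_v$. The augmenting path method (see, e.g., [4]) finds one, or shows that there is none, in $O(1+a_u^2b_v)$ time.

After testing $u$ against every $v$, one upward pass through $T$ records, for each $c$, a vertex of $T[c]$ that $u$ fits, if there is one. These records give the bipartite graphs for the parent of $u$.

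Since $\sum_u a_u<m$ and $\sum_v b_v<N$, each root costs $O(m^2N)$ time. Try all $N$ roots. If one succeeds, the construction in Lemma 3 gives a unifier from the stored matchings within the same bound. Otherwise Lemma 3 shows that there is none. ∎

## 5 Concluding Remarks

We have proved both theorems of [8] directly from the definitions. For Theorem 2 the simplification lies in reducing the problem to a known recursion. For Theorem 1 both the algorithm and the argument are different from those of [8].

The bound $n$ enters the proof of Theorem 1 only through the existence of the maximal set $\Delta$. The same proof therefore gives refutable inferability for every decidable family of weakly reducing programs which is closed under deleting rules and has no infinite strictly increasing chain. One example is the family of such programs in which every head has size at least the number of rules. It has no uniform bound on the number of rules.
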